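# Inverse Problems for LQG MFGs via One Scalar Variance: Generic Identifiability and the Matched-Noise Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon Linear-Quadratic-Gaussian (LQG) Mean Field Games (MFGs) with common noise when the only datum is the variance of one scalar output as a function of time. The dynamics, costs, noises, initial covariances and sensor are unknown. Call a noise *matched* if its covariance is a multiple of $BR^{-1}B^\top$, where $B$ is the control matrix and $R$ the control cost. For invertible $B$, and for drift, cost and sensor parameters outside an algebraic hypersurface, we prove a dichotomy. If neither the individual nor the common noise is matched, the variance on any time interval determines the game among all games of equal or smaller dimension, up to coordinates, cost scale and cost shaping. If one noise is matched, the dimension is at least three and the initial covariances are positive definite, a continuum of inequivalent games has the same variance. For almost every game, noisy samples at finitely many generic times allow estimation at the parametric rate over compact parameter sets. The proof recovers the game from the branch points of the variance in complex time.

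## 1 Introduction

Mean Field Games (MFGs) [1, 2, 3] describe Nash equilibria in very large populations. In the Linear-Quadratic-Gaussian (LQG) class, the population is summarized by a mean and a covariance, and the equilibrium is computed from Riccati equations [3, 4].

An analyst who wants to infer the agents' objectives rarely sees their whole state. A survey may report the dispersion of a single quantity at several dates, with new respondents each time. The other state variables are hidden, and so is their number.

Lambrecht and Laurière [5] posed the inverse problem for LQG MFGs in terms of mean–covariance trajectories. In dimension $n$, they recover the optimal control and consistent costs from $n$ fully observed trajectories, given the dynamics and two rank conditions. They single out noisy and partial observations as the main open direction. Their later work [6] treats partial observations with common noise by Bayesian computation. Liao et al. [7] obtain statistical rates for finite entropy-regularized games from state–action demonstrations.

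In inverse LQ control, identifiability has been studied for full state trajectories [8], for unlabeled agents [9], and for unknown dynamics with observed states and inputs [10]. Karg et al. [11] fit costs and noise parameters to observed moments. For autonomous diffusions, there are results on identification from marginals of the full state [12, 13] and from partially observed moment equations [14]. To our knowledge, no earlier theorem identifies a control problem or a game from the one-time variance of a scalar output.

We prove such a theorem, in the spirit of Kalman's uniqueness theorem for minimal realizations [15], and we find the condition on the noises that governs it. Our contributions are as follows.

1. **A dichotomy (Theorem 2).** Let $B$ be invertible, and let the drift, costs and sensor avoid an algebraic hypersurface. For *every* pair of unmatched noises, one scalar variance determines the minimal dimension and the whole game, interaction costs included, up to coordinates, scale and shaping. For $n\ge3$ and positive definite initial covariances, this fails whenever one noise is matched.
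2. **Superpositions (Theorem 1).** The positive part rests on a uniqueness theorem for any sum of regulators with unmatched noises, under explicit generic conditions. It allows underactuated agents and unknown sensor noise generated by any time-invariant linear system.
3. **Known dynamics (Theorem 3).** In the protocol of [5], with a known sensor, a scalar output determines all five cost matrices up to scale for almost all parameters.
4. **Finite noisy data (Theorem 4).** For almost every game, $4n^2+5n+1$ generic observation times suffice, and least squares over a compact set converges at the parametric rate.

Matched noise is the hypothesis that makes stochastic control linearly solvable [16] and gives covariance steering a closed form [17]. Here it is what hides the game.

Section 2 sets up the problem. Section 3 gives a normal form and the obstruction. Section 4 contains the main results, and Section 5 concludes.

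## 2 Background and problem setting

**Notation.** The transpose $\top$ never involves complex conjugation. We write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the real symmetric, positive semidefinite and positive definite matrices. A vector $c$ is *cyclic* for $\Xi$ if $c,\Xi c,\dots,\Xi^{n-1}c$ is a basis. An *exponential sum* is a finite sum $\sum_j b_je^{\alpha_jt}$ with complex constants $b_j,\alpha_j$. We set $\mathcal L=\mathbb C[z_1^{\pm1},\dots,z_n^{\pm1}]$, a unique factorization domain. The *Newton polytope* of $f\in\mathcal L$ is the convex hull of its exponents. The polytope of a product is the sum of the polytopes of its factors.

### 2.1 Dynamics and equilibrium

Fix a horizon $T>0$. We take the model of [5] and add a common noise $\bar W$:
$$dX_t=(AX_t+B\alpha_t)\,dt+\sigma\,dW_t+\bar\sigma\,d\bar W_t,\qquad X_0=\bar x_0+\xi .$$
Here $\xi\sim\mathcal N(0,\Sigma_0)$ is individual, and $\bar x_0$ is a common Gaussian vector with covariance $\bar\Sigma_0$. All sources of randomness are independent. Let $\bar x_t$ be the population mean given $(\bar x_0,\bar W)$. Each agent minimizes
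$$\mathbb E\Big[\int_0^T(X_t^\top QX_t+\alpha_t^\top R\alpha_t+X_t^\top\bar Q\bar x_t)\,dt+X_T^\top Q_TX_T+X_T^\top\bar Q_T\bar x_T\Big].$$
The model of [5] is the case $\bar\sigma=0$, $\bar\Sigma_0=0$. The observed output is $c^\top X_t$, with $c\in\mathbb R^n$. The matrices $B,R,\sigma,\bar\sigma$ affect the law of the equilibrium only through
$$S=BR^{-1}B^\top,\qquad D=\sigma\sigma^\top,\qquad \bar D=\bar\sigma\bar\sigma^\top .$$

**Definition 1.** An **admissible game** of dimension $n$ is a tuple $\gamma=(\omega,D,\bar D,\Sigma_0,\bar\Sigma_0)$, with **structural parameters** $\omega=(A,S,Q,Q_T,\bar Q,\bar Q_T,c)$. We require $S,\Sigma_0\in\mathbb S^n_{++}$ and $Q,Q_T,\bar Q,\bar Q_T,D,\bar D,\bar\Sigma_0\in\mathbb S^n_+$.

**Definition 2.** A **regulator** is a tuple $\theta=(A,S,Q,Q_T,c;D,\Sigma_T)$ with $S\in\mathbb S^n_+$ and $Q,Q_T,D,\Sigma_T\in\mathbb S^n$. Its first five entries form its **structural part**. Its **variance** is $v_\theta(t)=c^\top\Sigma_tc$, where, near $T$,
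$$\dot P+PA+A^\top P-PSP+Q=0,\qquad P_T=Q_T,\tag{1}$$
$$\dot\Sigma=(A-SP)\Sigma+\Sigma(A-SP)^\top+D.\tag{2}$$
It is **matched** if $D\in\mathbb RS$, and **unmatched** otherwise.

Direct sums of regulators are formed with block diagonal matrices and stacked vectors $c$, so their variances add.

A game defines two regulators with the same $(A,S,c)$:

- $\theta$ has costs $(Q,Q_T)$, noise $D$ and initial covariance $\Sigma_0$;
- $\bar\theta$ has costs $(Q+\frac12\bar Q,\ Q_T+\frac12\bar Q_T)$, noise $\bar D$ and initial covariance $\bar\Sigma_0$.

Let $P$ and $\Pi$ be their Riccati solutions, which exist on $[0,T]$ [18]. Splitting the Pontryagin system into its conditional mean and the remainder [3, 4] gives the equilibrium control
$$\alpha_t=-R^{-1}B^\top\big(P_t(X_t-\bar x_t)+\Pi_t\bar x_t\big).$$
The processes $X-\bar x$ and $\bar x$ are independent. Their covariances solve (2) for $\theta$ and $\bar\theta$ respectively. Hence
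$$v_\gamma(t):=\operatorname{Var}(c^\top X_t)=v_{\theta\oplus\bar\theta}(t).$$
This function is analytic on $[0,T]$, so its values on any interval determine its germ at $T$.

**Definition 3.** A triple $(G,\kappa,M)$, with $G\in GL_n(\mathbb R)$, $\kappa>0$ and $M\in\mathbb S^n$, acts on regulators by
$$A'=G(A+SM)G^{-1},\quad S'=\kappa GSG^\top,\quad c'=G^{-\top}c,\quad D'=GDG^\top,\quad\Sigma_T'=G\Sigma_TG^\top,$$
$$Q'=\kappa^{-1}G^{-\top}(Q-MA-A^\top M-MSM)G^{-1},\qquad Q_T'=\kappa^{-1}G^{-\top}(Q_T+M)G^{-1}.$$
Regulators related in this way are **equivalent**. Two games are **equivalent** if a single triple maps $\theta$ to $\theta'$ and $\bar\theta$ to $\bar\theta'$.

Here $G$ changes coordinates and $\kappa$ changes the unit of cost. The matrix $M$ adds the total derivative of $x^\top Mx$ to the cost and recenters the control, which is a form of potential shaping [19]. Substitution gives
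$$P'=\kappa^{-1}G^{-\top}(P+M)G^{-1},\qquad A'-S'P'=G(A-SP)G^{-1}.$$
For games, $\bar Q'=\kappa^{-1}G^{-\top}\bar QG^{-1}$, and likewise for $\bar Q_T$. With corresponding initial means, equivalent games produce output *processes* with the same law. Equivalence is therefore the best possible conclusion.

### 2.2 Objectives

- **(Q1)** *When does $v_\gamma$ determine $\gamma$ up to equivalence?*
- **(Q2)** *Without common noise, and with known dynamics and initializations, can a scalar output replace the full state?*
- **(Q3)** *Do finitely many noisy snapshots suffice?*

Unobserved decoupled states can always be appended to a game. In (Q1) we therefore compare $\gamma$ with all games of equal or smaller dimension.

## 3 Normal form and non-injectivity

### 3.1 Regular regulators

For any regulator, set
$$H=\begin{pmatrix}A&-S\\-Q&-A^\top\end{pmatrix},\qquad \Phi_t=\begin{pmatrix}I&0\end{pmatrix}e^{(t-T)H}\begin{pmatrix}I\\Q_T\end{pmatrix}.$$
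The spectrum of $H$ is symmetric under negation, and the entire function $\Phi$ is a fundamental matrix of $A-SP$ [18]. For this or any other fundamental matrix, variation of constants gives
$$\Sigma=\Phi Y\Phi^\top,\qquad \dot Y=\Phi^{-1}D\Phi^{-\top},\qquad v_\theta=u^\top Yu,\qquad u=\Phi^\top c.\tag{3}$$

**Definition 4.** A regulator has a **modal form** if (1) has a real symmetric stationary solution $P_\infty$ such that $Q_T-P_\infty$ is invertible and $F=A-SP_\infty$ is Hurwitz with distinct eigenvalues $-\lambda_1,\dots,-\lambda_n$. We call the $\lambda_i$ its **rates**.

Write $F=-V\Lambda V^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_i)$. In the complex **modal coordinates** $V^{-1}x$, define
$$E_{ij}=\frac{S_{ij}}{\lambda_i+\lambda_j},\qquad K=E+(Q_T-P_\infty)^{-1}.$$
The regulator is **regular** if, in these coordinates:

- **(R1)** the rates are linearly independent over $\mathbb Q$;
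- **(R2)** all principal minors of $K$ and $E$ are nonzero, and $K^{-1}$ has no zero entry;
- **(R3)** $c$ and $Ec$ have no zero entry.

Regularity concerns only the structural part, and it does not depend on the choice of $V$. The next lemma is a version of the classical explicit solution of the Riccati equation [18].

**Lemma 1.** *In modal coordinates, let $z_i=e^{\lambda_i(t-T)}$, $Z=\operatorname{diag}(z_i)$ and $\Delta=K-ZEZ$. Then $P=P_\infty+Z\Delta^{-1}Z$, and (3) holds with*
$$\Phi=Z^{-1}\Delta,\qquad u=KZ^{-1}c-ZEc,\qquad \dot Y=\Delta^{-1}ZDZ\Delta^{-1}.\tag{4}$$

*Proof.* We have $\dot\Delta=-ZSZ$. Thus $U=Z\Delta^{-1}Z$ satisfies $\dot U=\Lambda U+U\Lambda+USU$ and $U_T=Q_T-P_\infty$. This is the equation of $P-P_\infty$. Moreover, $\dot\Phi=-\Lambda\Phi-SZ=(-\Lambda-SU)\Phi$. ∎

**Lemma 2.** *Let $1\le m\le n$ and $S=BB^\top$ with $B\in\mathbb R^{n\times m}$. Almost every $(A,B,Q,Q_T,c)$ with $Q\succ0$ is regular. The same holds for almost every $(A,S,Q,Q_T,c)$ with $S,Q\succ0$.*

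*Proof.* Almost every $(A,B)$ is controllable, and then a stabilizing $P_\infty$ exists. The formulas
$$A=F+SP_\infty,\qquad Q=-P_\infty F-F^\top P_\infty-P_\infty SP_\infty$$
define a smooth map between spaces of equal dimension, which sends null sets to null sets. It suffices to treat almost every $(F,B,P_\infty,Q_T,c)$ with $F$ Hurwitz.

Condition (R1) holds for almost every $F$. Fix such an $F$. The principal minors of $E$ are polynomials in $B$. They are nonzero at a complex $B$ whose modal $S$ has all entries equal to one, because $E$ is then a Cauchy matrix. So they are nonzero for almost every real $B$.

Once $E$ is invertible, (R3) holds for almost every $c$. Finally, $K$ depends birationally on $Q_T$, so its conditions hold for almost every $Q_T$. Fubini's theorem gives the first claim. The second follows because $B\mapsto BB^\top$ is a submersion from $GL_n(\mathbb R)$ onto $\mathbb S^n_{++}$. ∎

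### 3.2 Invariants of the dynamics

The two regulators of a game share $(A,S,c)$, so we need to know how equivalences act on this triple. For $S\succ0$ and $c\ne0$, put
$$\Xi=S^{-1}(AS-SA^\top),\qquad \beta_j=\frac{(\Xi^jc)^\top S\,\Xi^jc}{c^\top Sc},\qquad \beta=(\beta_1,\dots,\beta_{n-1}).$$

**Lemma 3.** *Suppose that $S\succ0$ and that $c$ is cyclic for $\Xi$.*

1. *At most one triple $(G,\kappa,M)$ maps $(A,S,c)$ to a given $(A',S',c')$.*
2. *If $(A',S',c')$ is close to $(A,S,c)$ and $\beta'=\beta$, such a triple exists and is close to $(I,1,0)$.*

*Proof.* An equivalence gives $\Xi'=G^{-\top}\Xi G^\top$, and hence
$$\Xi'^{\,j}c'=G^{-\top}\Xi^jc,\qquad 0\le j<n.\tag{5}$$
This determines $G$. Then $S'$ determines $\kappa$, and $A'$ determines $M$.

For the second claim, define $G$ by (5) and put $\kappa=c'^\top S'c'/c^\top Sc$. The map $\Xi$ is skew for the inner product $S$. In the basis $(\Xi^jc)$, the bilinear forms $S$ and $S\Xi$ therefore have entries $\pm c^\top S\Xi^rc$ with $r\le2n-1$. These vanish for odd $r$ and equal $\pm\beta_{r/2}\,c^\top Sc$ for even $r$, where $\beta_0=1$.

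It follows that $S'=\kappa GSG^\top$ and $S'\Xi'=\kappa GS\Xi G^\top$. The last identity says that $(G^{-1}A'G-A)S$ is symmetric. So $M=S^{-1}(G^{-1}A'G-A)$ is symmetric. All these formulas are continuous. ∎

### 3.3 Matched noise

**Lemma 4.** *Let $\theta$ satisfy $S\succ0$ and $D=\mu S$. For small $N\in\mathbb S^n$ with $Nc=0$, put $J_t=I+NP_t$. Define $\theta^N$ by keeping $Q,c$ and setting*
$$A^N=A-NQ,\qquad S^N=S+AN+NA^\top-NQN,\qquad Q_T^N=Q_TJ_T^{-1},$$
$$D^N=\mu S^N,\qquad \Sigma^N_t=J_t\Sigma_tJ_t^\top-\mu J_tN .$$
*Then $\Sigma^N$ solves (2) for $\theta^N$, the matrix $J\Phi$ is fundamental for $\theta^N$, and $v_{\theta^N}=v_\theta$. If $\theta$ is regular, the structural parts of the $\theta^N$ are pairwise inequivalent.*

*Proof.* The substitution $(x,p)\mapsto(x+Np,p)$ conjugates $H$ to $H^N$. Hence $P^N=PJ^{-1}$, a fundamental matrix is $J\Phi$, and the closed-loop matrix is $F^N=(\dot J+J(A-SP))J^{-1}$.

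Let $\mathcal D(U)=\dot U-F^NU-U(F^N)^\top$. Then $\mathcal D(J\Sigma J^\top)=\mu JSJ^\top$. The matrix $JN$ is symmetric, and (1) gives
$$\mathcal D(JN)=-N\dot PN-J(A-SP)N-N(A-SP)^\top J^\top=JSJ^\top-S^N .$$
Thus $\mathcal D(\Sigma^N)=\mu S^N$. Since $c^\top J=c^\top$ and $Nc=0$, the variance is unchanged.

Equivalent structural parts have closed-loop matrices with the same trace. The class of $\theta^N$ therefore determines $\det J_t$ up to a constant factor. Put $\tilde N=(I+NP_\infty)^{-1}N$, a symmetric matrix. By Lemma 1, $\det J_t$ is a constant multiple of
$$\det(I+\tilde NZ\Delta^{-1}Z)=1+\sum_{i,j}\tilde N_{ij}(K^{-1})_{ij}z_iz_j+O(|z|^4).$$
By (R1), the functions $z_i(t)$ are algebraically independent, so this rational function of $z$ is determined. By (R2), it determines $\tilde N$, and hence $N$. ∎

## 4 Main results

### 4.1 High-level description

If $D=\mu S$, then $Y=Y_0+\mu\Delta^{-1}$ in (4), for a constant matrix $Y_0$, and the variance is an exponential sum. If $D$ is unmatched, $\dot Y$ has nonzero residues at complex zeros of $\det\Delta$, and the variance acquires logarithmic branch points.

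These residues have rank two, so the coefficient of each logarithm is a product of two linear forms in $u$. Unique factorization then recovers the span of the entries of $u$, and with it $K$. The positions of the branch points recover $\det\Delta$, and with it $E$. The pair $(K,E)$ encodes the dynamics and the costs.

In Sections 4.2 and 4.3 we make the following assumption.

**(H)** *The regulator $\theta=\theta_1\oplus\dots\oplus\theta_k$ has dimension $n$. Each $\theta_p$ is regular and unmatched, and the $n$ rates are linearly independent over $\mathbb Q$.*

We work in modal coordinates, and we call the set of indices belonging to one summand a *block*. Each block has at least two elements, since a regular regulator of dimension one is matched. The substitution $z=z(t)$ embeds $\mathcal L$ in the ring of exponential sums.

Let $\tau=\det\Delta\in\mathcal L$. It has degree at most two in each variable. For $\mathcal I\subset\{1,\dots,n\}$, the coefficient of $\prod_{i\in\mathcal I}z_i^2$ is $\pm\det E_{\mathcal I\mathcal I}\det K_{\mathcal I^c\mathcal I^c}\ne0$. So the Newton polytope of $\tau$ is $[0,2]^n$.

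### 4.2 Branch points of the variance

**Definition 5.** A point $z\in(\mathbb C^*)^n$ is **good** if $\ker\Delta(z)$ is a line $\mathbb Ca$, necessarily supported in one block, and if, with $w=Za$:

- **(G1)** $s:=w^\top Sw\ne0$;
- **(G2)** $s\,Dw\ne(w^\top Dw)\,Sw$;
- **(G3)** the numbers $\pi_i=c_i(Ec)_i\,a_i(Ka)_i$, for $i$ in that block, are nonzero and distinct.

A time $t\in\mathbb C$ is **good** if $z(t)$ is good.

**Lemma 5.** *Assume (H).*

1. *Let $g$ be an exponential sum vanishing at all good times. Write $g=\sum_\alpha e^{\alpha t}g_\alpha$, with $g_\alpha\in\mathcal L$ and the $\alpha$ distinct modulo $\sum_i\mathbb Z\lambda_i$. Then $\tau$ divides every $g_\alpha$.*
2. *For each block, no nonzero homogeneous polynomial in its coordinates vanishes at all the vectors $a$ of its good times. The same holds for the vectors $w$.*

*Proof.* We first show that good points contain a dense Zariski open subset of each irreducible component of $\{\tau=0\}\subset(\mathbb C^*)^n$. Different blocks involve different variables, so for this purpose we may take $k=1$.

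Define $q_K(a)=(a_i(Ka)_i)_i$, and define $q_E$ likewise. If $q_K(a)=0$ and $a$ has support $\mathcal I$, then $K_{\mathcal I\mathcal I}a_{\mathcal I}=0$, so $a=0$. The homogeneous map $q_K$ is therefore proper. Its fibers are compact algebraic sets, hence finite. The same holds for $q_E$.

The equation $\Delta(z)a=0$ reads $Ka=ZEw$ with $w=Za$, and it implies $q_K(a)=q_E(w)$. So each of $a,w$ determines the other up to finitely many choices. Together they determine $z_i$ for every $i$ outside
$$\mathcal J(a)=\{i:a_i=(Ka)_i=0\}.$$

Consider the variety of pairs $(z,a)$ with $a\ne0$ and $\Delta(z)a=0$. For a nonempty proper subset $\mathcal J$, condition (R2) gives $K_{\mathcal J\mathcal J^c}\ne0$. The vectors with $\mathcal J(a)=\mathcal J$ thus lie in a subspace of dimension at most $n-|\mathcal J|-1$. The corresponding pairs form a set of dimension at most $n-1$. The pairs with $\mathcal J(a)=\emptyset$ have finite fibers over $a$ and over $w$, so they form a set of dimension at most $n$.

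If $\Delta$ has generic corank $r\ge1$ on a component of $\{\tau=0\}$, its generic kernels form an irreducible variety of pairs of dimension $n-1+r$. Hence $r=1$, and $\mathcal J(a)=\emptyset$ generically. Both $a$ and $w$ therefore range over Zariski dense subsets of $\mathbb C^n$.

Each of (G1)–(G3) excludes a proper algebraic set of vectors $w$ or $a$. For (G1), we have $S\ne0$. If (G2) failed identically, $w^\top Dw/w^\top Sw$ would have zero gradient, and the regulator would be matched. For (G3), the monomial $a_i^2$ occurs in $\pi_i$ and in no other $\pi_j$. This proves the claim on good points.

Return to general $k$. We can choose $h\in\mathcal L$, coprime to $\tau$, that vanishes at every zero of $\tau$ that is not good. At a good time, $\operatorname{adj}\Delta$ is a nonzero multiple of $aa^\top$, and $a^\top\dot\Delta a=-s\ne0$. So good times are simple zeros of $\tau(z(t))$. By a Vandermonde argument, every zero has multiplicity less than the number $r_0$ of terms of $\tau$.

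Consequently $h^{r_0}g/\tau$ is entire. By Ritt's theorem (Theorem A.1), it is an exponential sum. Comparing frequencies in each coset gives $\tau\mid h^{r_0}g_\alpha$, and the first statement follows.

Taking $g\in\mathcal L$ shows that the points $z(t)$, for $t$ good, are Zariski dense in $\{\tau=0\}$. Together with the density of the ranges of $a$ and $w$, this gives the second statement. ∎

Continue the variance (3) of any regulator along a path that avoids the zeros of $\det\Phi$ and ends near $t_*\in\mathbb C$. In a punctured disc around $t_*$, the result equals
$$\big(u^\top\mathcal Ru\big)\log(t-t_*)+\text{a single-valued function},\qquad \mathcal R=\operatorname{Res}_{t_*}\Phi^{-1}D\Phi^{-\top}.$$
We call the entire function $u^\top\mathcal Ru$ the **jump** at $t_*$. Two variances that differ by an entire function have the same jumps.

**Lemma 6.** *Assume (H). Let $t_*$ be good and let $\tilde D$ be any complex symmetric matrix. Then*
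$$\operatorname{Res}_{t_*}\Delta^{-1}Z\tilde DZ\Delta^{-1}=ab^\top+ba^\top,$$
*where, at $t_*$,*
$$\Delta b=-s^{-2}Z\big(s\tilde Dw-(w^\top\tilde Dw)Sw\big).\tag{6}$$
*In particular, the jump of $v_\theta$ at $t_*$ is $2(a^\top u)(b^\top u)$, with $a$ and $b$ linearly independent.*

*Proof.* The pole of $\Delta^{-1}$ is simple, and $a^\top\dot\Delta a=-s$. Hence
$$\Delta^{-1}=-\frac{aa^\top}{s(t-t_*)}+\Delta_0+O(t-t_*)$$
with $\Delta_0$ symmetric. The constant term of $\Delta\Delta^{-1}=I$ gives $\Delta\Delta_0=I-s^{-1}ZSwa^\top$ at $t_*$.

Expanding the product shows that the residue has the stated form, with $b=-s^{-1}\Delta_0Z\tilde Dw$ plus a multiple of $a$. Applying $\Delta$ gives (6). For $\tilde D=D$, condition (G2) gives $\Delta b\ne0=\Delta a$. ∎

Write $z^{-1}$ for the vector $(z_i^{-1})$. Then $u=KC_-z^{-1}-C_+z$, where $C_-=\operatorname{diag}(c)$ and $C_+=\operatorname{diag}(Ec)$ are invertible.

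**Lemma 7.** *Assume (H). Let $u'=M_+z+M_-z^{-1}$ with $M_\pm\in\mathbb C^{n\times n}$. Suppose that the jump of $v_\theta$ at each good time is a quadratic form in $u'$ with constant coefficients. Then $u'=Lu$ for an invertible matrix $L$.*

*Proof.* Fix a good time. We claim that
$$a^\top u=\sum_i\big(c_i(Ka)_iz_i^{-1}-(Ec)_ia_iz_i\big)$$
is irreducible in $\mathcal L$. Number its block starting from $1$. Write $z_1\,a^\top u=\alpha z_1^2+gz_1+\alpha'$, where $g$ does not involve $z_1$ and $\alpha\alpha'=-\pi_1\ne0$.

The extreme coefficients in $z_1$ of any factor are units, that is, monomials. A nontrivial factorization must therefore have the form $\alpha(z_1+\rho z^e)(z_1+\rho'z^{-e})$, with $\alpha\rho\rho'=\alpha'$. Then $g=\alpha(\rho z^e+\rho'z^{-e})$. This forces the block to be $\{1,2\}$ and $\pi_2=\pi_1$, contrary to (G3).

Now write the jump as $u^\top\mathcal Ru=u'^\top\mathcal R'u'$, with $\mathcal R=ab^\top+ba^\top$ and $\mathcal R'$ symmetric. The terms of degree two give
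$$C_+\mathcal RC_+=M_+^\top\mathcal R'M_+.$$
So the range of $M_+^\top$ contains $C_+a$. By Lemma 5 the vectors $a$ span $\mathbb C^n$, and $M_+$ is invertible.

After multiplying $u'$ by an invertible matrix, we may assume $M_+=-C_+$. Then $\mathcal R'=\mathcal R$, and
$$(a^\top u)(b^\top u)=(a^\top u')(b^\top u').$$
The prime $a^\top u$ divides one factor on the right. The quotient is constant, because $\operatorname{conv}\{\pm e_1,\dots,\pm e_n\}$ contains no nontrivial translate of a segment $[-e_i,e_i]$. Since $a$ and $b$ are independent, the terms of degree one show that $a^\top u=a^\top u'$. The vectors $a$ span $\mathbb C^n$, so $u'=u$. ∎

### 4.3 Identifiability of sums of regulators

**Theorem 1.** *Assume (H). Let $\theta'$ be any regulator of dimension $n'\le n$ such that $v_{\theta'}-v_\theta$ extends to an entire function.*

1. *Then $n'=n$. There are $\kappa_1,\dots,\kappa_k>0$ such that the structural part of $\theta'$ is equivalent to that of $\bigoplus_p(I,\kappa_p,0)\cdot\theta_p$.*
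2. *If $v_{\theta'}-v_\theta$ is constant, this equivalence also matches the noises and the covariances.*
3. *If $\theta'$ is itself a direct sum of $k$ regulators, these conclusions hold summand by summand, after reordering.*

No regularity is required of $\theta'$, and $S$ and $S'$ may be singular. The separate scales $\kappa_p$ are the product ambiguity known from [8].

*Proof.* The two variances have the same jumps.

**Step 1: the dimension.** Let $\pm\lambda_1',\dots,\pm\lambda'_{n'}$ be the eigenvalues of $H'$. By (3), every frequency of a jump is a sum of two of them. By Lemma 6 and (G3), the Newton polytope of a jump at a good time contains a translate of $\operatorname{conv}\{\pm e_i\}$, with $i$ running over the block. So the frequencies of these jumps span $\sum_i\mathbb Q\lambda_i$.

Hence $n'=n$, and the $\lambda_i'$ form a basis of this space. In particular, $H'$ has distinct eigenvalues. Identify the space with $\mathbb Q^n$ by $\lambda_i\mapsto e_i$, and let $f_i$ be the image of $\lambda_i'$.

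**Step 2: the rates.** Let $\mathbb D$ be the lattice of integer combinations $\sum_i r_if_i$ with $\sum_i r_i$ even. It contains all exponents of the jumps.

Let $\zeta\in(\mathbb C^*)^n$ define a character of $\mathbb Z^n$ that is trivial on $\mathbb Z^n\cap\mathbb D$. The jumps are invariant under $z_i\mapsto\zeta_iz_i$, so they are quadratic forms in $u(\zeta z)$. Lemma 7 gives $u(\zeta z)=Lu(z)$. Comparing coefficients yields $L=\operatorname{diag}(\zeta)$ and $K=LKL$. By (R2), $\zeta_i\zeta_j=1$ whenever $i,j$ lie in one block, including $i=j$. Characters separate the points of $\mathbb Z^n/(\mathbb Z^n\cap\mathbb D)$, so
$$e_i\pm e_j\in\mathbb D\qquad\text{for } i,j\text{ in the same block}.\tag{7}$$

The jump at a good time is nonzero, so $\det\Phi'$ vanishes there. By Lemma 5, the convex hull of the exponents of $\det\Phi'$ contains a translate of $[0,2]^n$. By the Cauchy–Binet formula, these exponents have the form $\sum_i r_if_i$ with $r_i\in\{-1,0,1\}$. Write $e_j=\sum_im_{ij}f_i$. Comparing widths in the $i$-th coordinate of the basis $(f_i)$ gives $\sum_j|m_{ij}|\le1$.

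Let $\|\cdot\|$ be the $\ell^1$ norm in the basis $(f_i)$. We have just shown that $\sum_j\|e_j\|\le n$. Nonzero elements of $\mathbb D$ have norm at least two. Since $2e_j\in\mathbb D$, it follows that $\|e_j\|=1$ for all $j$.

Take $i\ne j$ in one block. By (7), $\|e_i\pm e_j\|\ge\|e_i\|+\|e_j\|$ for both signs. So $e_i$ and $e_j$ have disjoint supports in the basis $(f_i)$. Their sum has integer coordinates, hence so does $e_j$. Thus $e_j$ is one of $\pm f_1,\dots,\pm f_n$.

We conclude that $H'$ has eigenvalues $\pm\lambda_i$. Now $\det\Phi'\in\mathcal L$ is divisible by $\tau$ and has exponents in $[-1,1]^n$. Therefore
$$\det\Phi'=\text{const}\cdot\frac{\tau}{z_1\cdots z_n},\tag{8}$$
with a nonzero constant.

**Step 3: a modal form for $\theta'$.** Expand in eigenvectors of $H'$:
$$e^{(t-T)H'}\begin{pmatrix}I\\Q_T'\end{pmatrix}=\begin{pmatrix}V_-\\U_-\end{pmatrix}Z^{-1}W_-+\begin{pmatrix}V_+\\U_+\end{pmatrix}ZW_+ .$$
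The coefficients of $(z_1\cdots z_n)^{\pm1}$ in $\det\Phi'$ are $\det V_\pm\det W_\pm$. By (8), they are nonzero.

The stable subspace of $H'$ is real and Lagrangian. So $P_\infty'=U_-V_-^{-1}$ is a real symmetric stationary solution of (1), and $A'-S'P_\infty'=-V_-\Lambda V_-^{-1}$. Moreover,
$$Q_T'-P_\infty'=(U_+-P'_\infty V_+)W_+$$
is invertible, because the eigenvectors form a basis. Thus $\theta'$ has a modal form, with data $V',K',E',c'$. From now on we use (4) for both regulators.

**Step 4: the structural part.** Lemma 7 gives $u'=Lu$, that is,
$$C_+'=LC_+,\qquad K'C_-'=LKC_-.$$
In particular, $c'$ has no zero entry. Rescale the columns of $V'$ so that $c'=c$ in modal coordinates; this only changes $L$. Then $L$ is diagonal and $K'=LK$. The symmetry of $K'^{-1}$ and (R2) force $L$ to be a nonzero scalar $\kappa_p$ on the $p$-th block.

By (8),
$$\det(I-K'^{-1}ZE'Z)=\det(I-K^{-1}ZEZ).$$
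The quadratic terms give $(K'^{-1})_{ij}E'_{ij}=(K^{-1})_{ij}E_{ij}$. So $E'=\kappa_pE$ within the $p$-th block. For $i,j$ in different blocks, the coefficient of $z_i^2z_j^2$ then gives
$$(K'^{-1})_{ii}(K'^{-1})_{jj}(E'_{ij})^2=0.$$
Hence $E'=LE$, $S'=LS$ and $\Delta'=L\Delta$. By Lemma 1, $P'-P_\infty'=L^{-1}(P-P_\infty)$. The two closed-loop matrices therefore coincide in modal coordinates.

Return to real coordinates and put $G=V'V^{-1}$. Then $G^{-\top}$ maps $(F^\top)^jc$ to $(F'^\top)^jc'$ for every $j$. By (R3), $c$ is cyclic for $F^\top$, so $G$ is real. Since $S'=G(\bigoplus_p\kappa_pS_p)G^\top\succeq0$ and $S_p\ne0$, each $\kappa_p$ is positive. Set
$$M=G^\top P_\infty'G-\bigoplus_p\kappa_p^{-1}P_{p,\infty}.$$
The triple $(G,1,M)$ maps the rescaled sum to a regulator with the same $A',S',c'$ and $P'$ as $\theta'$. By (1), the costs also agree. This proves the first statement.

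**Step 5: the noise.** Suppose the variances differ by a constant. In modal coordinates, $\Sigma-\Sigma'$ solves (2) with noise $\tilde D=D-D'$, and $c^\top(\Sigma-\Sigma')c$ has zero jumps. Their terms of degree two show that the residues in Lemma 6 vanish. So $b=0$, and (6) gives
$$(w^\top Sw)\tilde Dw=(w^\top\tilde Dw)Sw$$
at every good time. By Lemma 5, this holds for every $w$ supported in one block.

The coordinates outside the block show that $\tilde D$ is block diagonal. Those inside show that $w^\top\tilde Dw/w^\top Sw$ is constant on the block. Thus $\tilde D=\bigoplus_p\mu_pS_p$.

Integrating (4) now gives, for a constant symmetric matrix $Y_0$,
$$c^\top(\Sigma-\Sigma')c=u^\top Y_0u+\sum_p\mu_p\,c_p^\top\big(Z_p^{-1}K_pZ_p^{-1}-E_p\big)c_p,$$
where the subscript $p$ denotes restriction to a block. The left side is constant. The terms of degree $2$ give $Y_0=0$, and those of degree $-2$ then give $\mu_p=0$. Hence $D'=D$ and $\Sigma'=\Sigma$ in modal coordinates.

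**Step 6: summands.** If $\theta'$ is a direct sum, then $P_\infty'$ is block diagonal and each mode belongs to one summand. So $K'^{-1}$ vanishes between modes of different summands. It has no zero entry within a block of $\theta$, so each block lies in one summand. With $k$ summands the two partitions coincide. Then $G$ and $M$ are block diagonal after reordering. ∎

**Remark 1.** The output variance of a time-invariant linear Gaussian system is entire. The first statement therefore tolerates independent additive sensor noise generated by an unknown system of that kind, of any order.

**Remark 2.** Consider a mixture of centered subpopulations without common noise. Its pooled variance is the variance of a direct sum, with the proportions absorbed into the noises and covariances. Under (H), Theorem 1 recovers the structural part of each type's regulator without any type labels.

### 4.4 The dichotomy for games

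We now answer (Q1).

**Theorem 2.** *For each $n\ge2$ there is a nonzero polynomial $\mathfrak p_n$ with the following property. Let $\gamma$ be an admissible game of dimension $n$ whose structural parameters satisfy $\mathfrak p_n(\omega)\neq0$.*

1. *Suppose that neither $D$ nor $\bar D$ is a multiple of $S$. Let $\gamma'$ be any admissible game of dimension $n'\le n$ such that $v_{\gamma'}-v_\gamma$ is constant on a nontrivial subinterval of $[0,T]$. Then $n'=n$, and $\gamma'$ is equivalent to $\gamma$.*
2. *Suppose that $n\ge3$ and that $D$ or $\bar D$ is a multiple of $S$, possibly zero. Suppose also that $\bar\Sigma_0\succ0$ or $\bar D=0$. Then $\gamma$ belongs to a family, of dimension at least $(n-1)(n-2)/2$, of pairwise inequivalent admissible games with the same $(A,S,c)$, the same $v_\theta$ and the same $v_{\bar\theta}$.*

*Proof.* **Step 1: almost every $\omega$.** Call $\omega$ *typical* if the following conditions hold:

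- the four cost matrices are positive definite;
- $\theta$ and $\bar\theta$ are regular;
- their $2n$ rates are linearly independent over $\mathbb Q$;
- $c$ is cyclic for $\Xi$.

Almost every $\omega$ is typical. Regularity follows from Lemma 2. Cyclicity is the nonvanishing of a rational function. It holds for $S=I$, $c=e_1$, and $A$ skew and tridiagonal with nonzero entries next to the diagonal.

For independence, take a nonzero integer combination of the rates. Form its product over all signed permutations of each of the two families of rates. The result is a polynomial in the coefficients of the characteristic polynomials of the two Hamiltonians, hence in $\omega$. It is nonzero for $A=0$, $S=I$ and suitable diagonal costs. There are countably many such combinations.

Let $\omega$ be typical, under the hypotheses of the first statement. Theorem 1 applies to $\theta\oplus\bar\theta$ and $\theta'\oplus\bar\theta'$. It gives $n'=n$ and two triples that map $\theta,\bar\theta$ to $\theta',\bar\theta'$ in some order. Both send $(A,S,c)$ to $(A',S',c')$, so they coincide by Lemma 3.

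If the order were reversed, subtracting the running costs would give $\bar Q'=-\kappa^{-1}G^{-\top}\bar QG^{-1}\prec0$. This is not admissible. Hence the games are equivalent.

**Step 2: removing the arithmetic condition.** Step 1 used only germs at $T$. It holds for arbitrary symmetric noises and terminal covariances, provided $D,\bar D\notin\mathbb RS$. Let $\Omega$ be the set of $\omega$ for which its conclusion holds for all such data and all competitors.

By (1) and (2), each derivative of the variance at $T$ is a polynomial in these data. By Hilbert's basis theorem, equality of all derivatives of positive order is equivalent to finitely many polynomial equations. By the Tarski–Seidenberg theorem, $\Omega$ is semialgebraic. Its complement in the admissible set is null, so it lies in an algebraic hypersurface. This proves the first statement.

**Step 3: the converse.** The matrices $N\in\mathbb S^n$ with $Nc=0$ form a space of dimension $n(n-1)/2$. On it, consider the map
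$$N\longmapsto\beta(A^N,S^N,c)\in\mathbb R^{n-1},\tag{9}$$
defined near $0$. Its rank at $N=0$ is a semialgebraic, integer-valued function of $(A,S,Q,c)$. So this rank is locally constant outside an algebraic hypersurface.

Pairwise inequivalence of the structural parts of $\theta^N$ for small $N$ is also a semialgebraic property. It holds almost everywhere by Lemmas 2 and 4. Enlarge $\{\mathfrak p_n=0\}$ so that, outside it, both properties hold for $\theta$ and $\bar\theta$, the costs are positive definite, and $c$ is cyclic for $\Xi$.

Suppose that $\theta$ is matched. The deformations $(A,S)\mapsto(A^N,S^N)$ compose additively in $N$. The rank of (9) at $N$ is therefore the rank at $0$ for the deformed parameters, so it is constant near $0$. Hence (9) is constant on a manifold through $0$ of dimension at least
$$\frac{n(n-1)}2-(n-1)=\frac{(n-1)(n-2)}2.$$

For $N$ in this manifold, Lemma 3 gives a regulator equivalent to $\theta^N$, close to $\theta$, with the original $(A,S,c)$. Pair it with the unchanged $\bar\theta$. The differences of their costs define new matrices $\bar Q$ and $\bar Q_T$. The resulting game is admissible for small $N$, because the costs and $\Sigma_0$ are positive definite. These games have the same two variances by Lemma 4, and they are pairwise inequivalent.

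If $\bar\theta$ is matched, exchange the roles. The deformed $\bar\Sigma_0$ remains positive semidefinite, because either $\bar\Sigma_0\succ0$ or $\mu=0$. ∎

**Remark 3.** Observing the mean output does not remove the ambiguity in the second statement. Indeed $c^\top J\Phi=c^\top\Phi$, so a change of initial mean restores it. In particular, take the model of [5] with $n\ge3$ and $\mathfrak p_n(\omega)\ne0$. Scalar outputs from unknown initial means cannot determine $(\bar Q,\bar Q_T)$, even with all other parameters known and any number of experiments.

### 4.5 Known dynamics and initializations

In [5] the initializations are given. This extra information can replace the common noise, which answers (Q2).

**Theorem 3.** *Let $\bar D=\bar\Sigma_0=0$, and let $(A,B,\sigma,c)$ be known, with $B$ invertible. Let $(\bar x_0^i,\Sigma_0^i)_{i=1}^n$ be known initializations whose means form a basis. Suppose that $\theta$ and $\bar\theta$ are regular, that $D\notin\mathbb RS$, and that $c$ is cyclic for both $(\Sigma_0^1)^{-1}D$ and $\dot\Pi_0S$.*

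*Then the functions $c^\top\Sigma_t^1c$ and $c^\top\bar x_t^i$ determine $(R,Q,Q_T,\bar Q,\bar Q_T)$ up to a common positive factor. They therefore determine the optimal control for every initialization. For $n\ge2$, the hypotheses hold for almost all parameters.*

*Proof.* Consider a second set of costs with the same data. Theorem 1 gives a triple $(G,\kappa,M)$ from $\theta$ to $\theta'$. It preserves $D$, $\Sigma_0^1$ and $c$. So $G^\top$ commutes with $(\Sigma_0^1)^{-1}D$ and fixes a cyclic vector, whence $G=I$. Then $A'=A$ gives $M=0$. After rescaling, the matrices $R,Q,Q_T$ agree.

In the coordinates $(x,p-\Pi_0x)$, the Hamiltonian of $\bar\theta$ is
$$\mathcal H=\begin{pmatrix}F_0&-S\\ \dot\Pi_0&-F_0^\top\end{pmatrix},\qquad F_0=A-S\Pi_0 .$$
Define $\mathcal H'$ in the same way from $\Pi'$. The mean outputs determine $(c^\top\ \ 0)\,e^{t\mathcal H}\binom I0$. By (4) and regularity, this function contains all $2n$ frequencies, so both realizations are minimal. Theorem A.2 gives an invertible $U$ with
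$$U\mathcal H=\mathcal H'U,\qquad U=\begin{pmatrix}I&N\\0&U_2\end{pmatrix},\qquad c^\top N=0.$$

The pullback by $U$ of the standard symplectic form is invariant under $e^{t\mathcal H}$. So it pairs only the eigenvectors for $\lambda_i$ and $-\lambda_i$, and on that pair it is $\kappa_i$ times the standard form, for some $\kappa_i\ne0$. It vanishes on the subspace $\{p=\Pi_0x\}$, and hence on its image $\{p=\Pi_Tx\}$ under the flow.

In the modal coordinates of $\bar\theta$, with costate $p-\Pi_\infty x$, this last subspace is spanned by the columns of
$$\binom I0K+\binom{-E}{I}.$$
The columns of $\binom I0$ and $\binom{-E}I$ are dual families of eigenvectors. It follows that $K\operatorname{diag}(\kappa_i)$ is symmetric. By (R2), the $\kappa_i$ are equal. Thus $U_2$ is scalar and $N$ is symmetric.

The upper left block of $U\mathcal H=\mathcal H'U$ gives $N\dot\Pi_0=S(\Pi_0-\Pi_0')$. So $N\dot\Pi_0S$ is symmetric, that is, $N\dot\Pi_0S=S\dot\Pi_0N$. Hence $\ker N$ is invariant under $\dot\Pi_0S$. It contains $c$, so $N=0$ and $\Pi_0'=\Pi_0$.

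The upper right block now gives $U_2=I$, so $\mathcal H'=\mathcal H$. The two Riccati equations have the same coefficients and the same value at time $0$. Therefore $\bar Q'=\bar Q$ and $\bar Q_T'=\bar Q_T$.

Finally, each cyclicity condition is the nonvanishing of an analytic function on a connected parameter set. Both hold for $A=0$, $S=I$, $c=(1,\dots,1)^\top$ and suitable diagonal matrices. With Lemma 2, this proves the last claim. ∎

### 4.6 Finitely many noisy snapshots

Fix $n\ge2$. Consider the games in which all nine symmetric matrices are positive definite and $c$ is cyclic for $F^\top$, where $F=A-SP_\infty$ belongs to $\theta$. For each of them, a unique triple imposes
$$P_\infty=0,\qquad (A^\top)^{j-1}c=e_j\quad(1\le j\le n),\qquad \operatorname{tr}S=1.$$
Two such games are equivalent exactly when their normalized tuples agree. After normalization, $Q=0$. The free parameters are $n$ entries of $A$, the matrix $S$ of trace one, and seven symmetric matrices.

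We add an independent Gaussian sensor noise of unknown variance $\eta>0$. The resulting parameter $\vartheta$ ranges over a set
$$\Theta\subset\mathbb R^d,\qquad d=4n^2+5n.$$
Applying the inverse of a fixed triple to nearby normalized tuples shows that $\Theta$ is open and that normalization is a submersion. The observed variance $V(t,\vartheta)=v_\gamma(t)+\eta$ is analytic in $(t,\vartheta)$.

**Theorem 4.** *For almost every such game and every $\eta>0$, with parameter $\vartheta_*$, the following hold for almost every $(t_0,\dots,t_d)\in(0,T)^{d+1}$.*

1. *The $d+1$ numbers $V(t_j,\vartheta_*)$ determine $\vartheta_*$ in $\Theta$.*
2. *Let $\mathcal K\subset\Theta$ be compact and contain $\vartheta_*$. Let $\hat V_j$ be the sample variance of $\nu\ge2$ noisy outputs at time $t_j$, taken from independent realizations of the game. Let $\hat\vartheta$ minimize $\sum_j(V(t_j,\vartheta)-\hat V_j)^2$ over $\mathcal K$. Then*
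$$\mathbb P\big(|\hat\vartheta-\vartheta_*|>\varepsilon\big)\le Ce^{-\nu\varepsilon^2/C},\qquad0<\varepsilon\le1,$$
*where $C$ depends on $\vartheta_*$, $\mathcal K$ and the times.*

*Proof.* By Theorem 2, for almost every game, $f(t,\vartheta)=V(t,\vartheta)-V(t,\vartheta_*)$ is a nonzero analytic function of $t$ whenever $\vartheta\ne\vartheta_*$. We count dimensions as in Sontag [21].

Every zero of $f(\cdot,\vartheta)$ is a simple zero of some $\partial_t^rf(\cdot,\vartheta)$. By the implicit function theorem, the set of $(\vartheta,t_0,\dots,t_d)$ with $\vartheta\ne\vartheta_*$ and all $f(t_j,\vartheta)=0$ is covered by countably many smooth graphs over open subsets of $\Theta$. Its projection to $\mathbb R^{d+1}$ is null. This proves the first statement.

Let $r(\vartheta)$ be the dimension of the span of $\{\nabla_\vartheta V(t,\vartheta):0<t<T\}$. By analyticity, on each component of $\Theta$ it equals its maximum outside a closed null set. If that maximum were less than $d$, an open set would be foliated by manifolds of positive dimension along which every $V(t,\cdot)$ is constant. This is impossible, since identifiable parameters are dense.

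So $r(\vartheta_*)=d$ for almost every game, and this condition does not involve $\eta$. By analyticity in time, the map $\mathbf V=(V(t_j,\cdot))_j$ then has injective differential at $\vartheta_*$ for almost all times. With the first statement and compactness, this gives
$$|\vartheta-\vartheta_*|\le C_1|\mathbf V(\vartheta)-\mathbf V(\vartheta_*)|\qquad(\vartheta\in\mathcal K).$$
Hence $|\hat\vartheta-\vartheta_*|\le2C_1|\hat V-\mathbf V(\vartheta_*)|$. The chi-square tail bound concludes the proof. ∎

## 5 Conclusion

For generic structural parameters, $n\ge3$ and positive definite initial covariances, the variance of one scalar output determines a fully actuated LQG MFG, up to equivalence and among games of no larger dimension, exactly when neither noise is proportional to $BR^{-1}B^\top$. Individual noise reveals the private costs, and common noise reveals the interaction. Without common noise, known dynamics and initializations generically restore identifiability.

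Several questions remain. We have not decided the matched case for games of dimension two. We give no bound on the constant in Theorem 4, which may grow quickly with $n$, and no efficient algorithm for the least-squares problem. It would be useful to know how the conditioning deteriorates as a noise approaches the matched one.

## Appendix A. Two classical theorems

**Theorem A.1 (Ritt [20]).** *If $f$ and $g\not\equiv0$ are exponential sums and $f/g$ is entire, then $f/g$ is an exponential sum.*

**Theorem A.2 (Kalman [15]).** *Suppose that $\mathsf Ce^{t\mathsf A}\mathsf B=\mathsf C'e^{t\mathsf A'}\mathsf B'$ for all $t$, and that both realizations have minimal dimension. Then there is an invertible matrix $U$ such that $U\mathsf A=\mathsf A'U$, $U\mathsf B=\mathsf B'$ and $\mathsf C=\mathsf C'U$.*
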